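# THE BFGS METHOD WITH BACKTRACKING CAN BE ATTRACTED TO A NONDEGENERATE SADDLE POINT OF A POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient descent with a small constant stepsize avoids strict saddle points from almost every starting point. We prove that the BFGS method with Armijo backtracking lacks this property, even on polynomials. For every backtracking factor there are a coercive polynomial in four variables and a nonempty open set of starting points from which the method, with $B_0=I$ and any Armijo constant, converges to a nondegenerate saddle point. Every update uses positive curvature. The existence of an open set of attracted pairs $(x_0,B_0)$ is forced by a finite Taylor polynomial of the objective. The same attraction occurs for the nonmonotone trust region algorithm of Liu and Ma with scaled quasi-Newton steps, provided that its radius expansion factor is sufficiently large. Line searches that enforce the Wolfe curvature condition are not covered.

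*Mathematics subject classification:* 90C30, 90C53.
*Key words:* Unconstrained optimization; BFGS method; Nonmonotone trust region method; Saddle point.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth and possibly nonconvex. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The BFGS method moves along $-B_k^{-1}g_k$ and sets

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{1.2}$$

Powell [2] proved its convergence on convex functions with Wolfe steps. Byrd and Nocedal [3] showed that backtracking suffices for uniformly convex functions.

Liu and Ma [1] proposed a trust region algorithm that compares trial values with an average of past values, following Zhang and Hager [4] and Gu and Mo [5]. Their implementation keeps $B_k$ positive definite by correcting the sign of $y_k^Ts_k$, and puts no lower bound on its size. Their global theorem gives $\liminf\|g_k\|=0$, whereas their local theorem assumes a limit with positive definite Hessian. This leaves a gap: does the method find such a limit, at least for almost all initial data?

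For first-order methods the corresponding question has a good answer. Lee et al. [6, 7] proved that gradient descent with a small constant stepsize, and several related methods, converge to strict saddle points only from a null set. Muşat and Boumal [8] extended this to a modified backtracking rule.

For BFGS, examples of nonconvergence are due to Dai [9, 10], Mascarenhas [11, 12] and Diao [13]. The closest to our subject is [10], whose objective is a polynomial in four variables. These examples prescribe particular trajectories. To our knowledge, none is shown to attract an open set, so they do not exclude an almost-everywhere theorem. Such a theorem would be especially plausible for analytic objectives, where the Łojasiewicz inequality removes other pathologies of descent methods [14].

We show that it is false for BFGS with backtracking. There is a homogeneous polynomial $p$ in two variables such that the nondegenerate saddle point of

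$$f_p(u,v)=u^Tv+p(u),\qquad u,v\in\mathbb R^2, \tag{1.3}$$

attracts an open set of pairs $(x_0,B_0)$. The polynomial depends on the backtracking factor but not on the Armijo constant. The attraction survives small changes of $p$ and the addition of arbitrary higher-order terms. It also holds for the algorithm of [1], in the form given below, with any prescribed averaging weight and a sufficiently large expansion factor.

Interpolating a self-similar trajectory is an idea from [9–12]. The additional difficulty here is to make the trajectory attracting, although a polynomial has only finitely many coefficients. We treat the Hessians of $p$ as feedback gains. This borrows from periodic output feedback [15], from the perturbation of derivatives along periodic orbits [16], and from linearization along suitably chosen trajectories [17]. No theorem from these papers is needed.

Section 2 states the algorithm and rewrites its steps for (1.3). Section 3 studies the linearized iteration, and Section 4 constructs a self-similar trajectory. The main theorem is proved in Section 5, and Section 6 discusses its limits.

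## 2. The Algorithm and a Class of Polynomials

We use the acceptance test and radius rule of [1]. The step is the scaled quasi-Newton step displayed there for diagonal matrices, applied here to every positive definite $B_k$.

**Algorithm 2.1.**

**Step 0** Choose $\eta\in[0,1)$, $\mu\in(0,1)$, $0<c_1<1<c_2\le\infty$, $\Delta_0\in(0,\infty]$, a point $x_0$ and a matrix $B_0\succ0$. Set $D_0=f(x_0)$ and $k=0$.

**Step 1** Stop if $g_k=0$. Otherwise let $d_k=-\min\{1,\Delta_k/\|B_k^{-1}g_k\|\}B_k^{-1}g_k$.

**Step 2** Compute $\rho_k=\big(D_k-f(x_k+d_k)\big)/\big(-g_k^Td_k-\frac12d_k^TB_kd_k\big)$.

**Step 3** If $\rho_k\ge\mu$, set $x_{k+1}=x_k+d_k$ and $\Delta_{k+1}=c_2\|d_k\|$, and apply (1.2) with $|y_k^Ts_k|$ in the last denominator. Otherwise keep $x_k$ and $B_k$, and set $\Delta_{k+1}=c_1\|d_k\|$.

**Step 4** Set $D_{k+1}=\eta D_k+(1-\eta)f(x_{k+1})$, increase $k$, and return to Step 1.

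By induction, $f(x_k)\le D_k$ and $D_k$ is nonincreasing. Whenever the full step fits in the region, the stepsizes tried are $1,c_1,c_1^2,\ldots$. By *Armijo BFGS* we mean the method that always tries these stepsizes and accepts the first step $s$ with $f(x+s)\le f(x)+\mu g^Ts$. All our steps will have $y^Ts>0$, so the treatment of nonpositive curvature is immaterial.

From now on indices count accepted steps. Fix

$$K=45,\qquad T=40K,\qquad N=T+40,\qquad m=4N=7360,\qquad \theta=1/m.$$

Let $J$ be the counterclockwise quarter turn. Write $a\wedge b=(Ja)^Tb$, $a\odot b=ab^T+ba^T$ and $H=B^{-1}$. Superscripts $u$ and $v$ denote the two halves of a vector in $\mathbb R^4$.

If $p$ is homogeneous of degree $m$, then $\nabla f_p=(\gamma,u)$, where $\omega:=\gamma-v=\nabla p(u)$. By Euler's identity, $f_p$ equals

$$F=\theta u^T\gamma+(1-\theta)u^Tv. \tag{2.1}$$

We first choose the vectors $\gamma$ freely and find $p$ afterwards. A *state* is a triple $X=(x,g,B)$ with $x=(u,v)$, $u\ne0$, $g=(\gamma,u)$ and $B\succ0$. The state space has dimension 16. A *step* with stepsize $\alpha$ and *input* $\gamma_+$ is defined by

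$$s=-\alpha Hg,\qquad x_+=x+s,\qquad g_+=(\gamma_+,u_+),\qquad B_+=B-\frac{gg^T}{\kappa}+\frac{yy^T}{y^Ts},$$

where $\kappa=g^THg$ and $y=g_+-g$. We require $y^Ts>0$ and $u_+\ne0$. A sequence of steps is a *trajectory*.

For $\lambda>0$ and $\nu\in\mathbb R$, let

$$L_{\lambda,\nu}(u,v)=(\lambda u,\ \lambda^{m-1}v+\nu\lambda Ju).$$

Then

$$f_p\circ L_{\lambda,\nu}=\lambda^mf_p,\qquad L_{\lambda,\nu}L_{\lambda',\nu'}=L_{\lambda\lambda',\,\nu+\lambda^{m-2}\nu'}. \tag{2.2}$$

This group acts on states by $LX=(Lx,\lambda^mL^{-T}g,\lambda^mL^{-T}BL^{-1})$, and it maps trajectories to trajectories.

Write the quadratic form of $B$ uniquely as

$$(a,b)\mapsto a^TSa+(b+Ma)^TP(b+Ma),\qquad S,P\succ0.$$

Put $Z=S^{-1}$, $C=P^{-1}$ and

$$\xi=\gamma-M^Tu,\qquad e=-Z\xi,\qquad q=\xi^TZ\xi,\qquad w=(y^u-M^Ty^v)/\alpha .$$

We may use $w$ as the input in place of $\gamma_+$.

**Lemma 2.1.** *We have $\kappa=q+u^TCu$ and $\tau:=y^Ts/\alpha^2=e^Tw-e^TCu$. With $\Theta=(w^TZw+e^TCe)/\tau^2+1/\tau$,*

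$$\begin{aligned}
u_+&=u+\alpha e, & e_+&=(\kappa\Theta-\alpha)e-\kappa Zw/\tau,\\
Z_+&=Z-(e\odot Zw)/\tau+\Theta ee^T, & P_+&=P-uu^T/\kappa+ee^T/\tau,\\
M_+&=M+C_+\big(ew^T/\tau-u\xi^T/\kappa\big), & v_+&=v-\alpha(Me+Cu).
\end{aligned} \tag{2.3}$$

*Proof.* Block inversion gives $H(a,b)=(Za',\,Cb-MZa')$, where $a'=a-M^Tb$. This yields $s$, $\kappa$ and $\tau$. The inverse BFGS formula is

$$H_+=H-\frac{s\odot Hy}{\alpha^2\tau}+\frac{\Theta}{\alpha^2}ss^T .$$

Its upper left block is $Z_+$. Using $H_+y=s$, we also obtain

$$-H_+g_+=(\kappa\Theta-\alpha)\frac{s}{\alpha}-\frac{\kappa}{\alpha\tau}Hy, \tag{2.4}$$

which gives $e_+$. The lower blocks of $B_+$ are $P_+M_+$ and $P_+$, and they give the remaining formulas. □

Call $(u,\xi,S,P)$ the *core* of a state. We record three consequences of (2.3).

*Shifts.* For given inputs $w$, the core evolves independently of $M$ and $v$. Replacing $M_k$ and $v_k$ by $M_k+\bar M$ and $v_k-\bar Mu_k+\bar v$, with $\bar M,\bar v$ constant, gives another trajectory.

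*Parabolas.* If $w$ moves in the direction $Je$, then $\tau$ is constant and $e_+$ describes a nondegenerate parabola. Indeed, the quadratic coefficient is a nonzero multiple of $e$, while $e\wedge ZJe>0$.

*Collinear steps.* Put $\chi_0=u^TCu/q$, $\chi_1=e^TCu/q$ and $\chi_2=e^TCe/q$. For $\varphi>0$, the input $w=-(\varphi+\chi_1)\xi$ gives $\tau=q\varphi$ and

$$Z_+=Z+(z-1)\frac{ee^T}{q},\qquad \xi_+=\ell\xi,\qquad e_+=z\ell e, \tag{2.5}$$

where

$$z=\frac1\varphi+\frac{\chi_1^2+\chi_2}{\varphi^2},\qquad \ell=(1+\chi_0)\Big(1+\frac{\chi_1}{\varphi z}\Big)-\frac\alpha z. \tag{2.6}$$

In particular, $e_+\ne0$ for small $\varphi$.

## 3. Linearization of the BFGS Iteration

All stepsizes in this section equal one. A *variation* $\dot X_0,\dot X_1,\ldots$ is obtained by differentiating a trajectory with respect to its initial state and inputs. For the function $f_p$, variations obey

$$\dot\omega_k=G_k\dot u_k,\qquad G_k=G_k^T,\qquad G_ku_k=(m-1)\omega_k, \tag{3.1}$$

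where $G_k=\nabla^2p(u_k)$. We therefore call a variation *admissible* if, at every index,

$$u^T\dot\omega=(m-1)\omega^T\dot u. \tag{3.2}$$

Let $V(X)$ be the 15-dimensional space defined by (3.2). Any admissible variation can be continued admissibly by choosing $\dot\gamma_+$.

The *output* of a variation is $o_k=u_k\wedge\dot u_k$. If $o_k\ne0$, then (3.2) is exactly the condition for a matrix $G_k$ satisfying (3.1) to exist. If $o_k=0$, then (3.1) forces

$$\dot u_k=U_ku_k,\qquad \dot\omega_k=(m-1)U_k\omega_k \tag{3.3}$$

for a scalar $U_k$. A variation is *silent* if (3.3) holds at every index.

Let $\mathcal N(X)$ be the tangent space to the group orbit of $X$. It is spanned by a scaling direction, with $\dot u=u$, and a shear direction, with $\dot u=0$ and $\dot v=\dot\gamma=Ju$. Both generate silent variations along every trajectory.

We also need the predecessors of a state $X$. Let

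$$\mathcal Y=\{y:(Hy)^u=y^v\},\qquad \mathcal U=\mathbb R^2\times\{0\}.$$

The space $\mathcal Y$ consists of the vectors $Bs(a)$, where $s(a)=(a,(C-M)a)$, and $\mathbb R^4=\mathcal Y\oplus\mathcal U$. By the secant equation, the predecessors of $X$ are

$$x_-=x-s,\qquad g_-=g-y,\qquad B_-=B-\frac{yy^T}{y^Ts}+\frac{g_-g_-^T}{-g_-^Ts}, \tag{3.4}$$

where $s=s(a)$, $y=Bs$, $g_-^Ts<0$ and $a\ne u$. Every sufficiently large $a$ is allowed.

Consider all $k$-step trajectories ending at $X$, and all admissible variations along them that start at zero. Let $\mathcal R_k(X)$ be the span of their last values. These spaces increase with $k$.

**Lemma 3.1.** *The equality $\mathcal R_3(X)=V(X)$ holds on a nonempty open set of states.*

*Proof.* Identify a matrix $\dot B$ with the tangent vector having $\dot x=\dot g=0$. Such a vector passes through a step unchanged if $\dot Bs=0$ and $\dot\gamma_+=0$. For $n\in\mathcal U$, define

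$$\mathcal B(X,n)=\{n\odot y+Q:\ y\in\mathcal Y,\ Q=Q^T,\ \operatorname{range}Q\subset\mathcal Y,\ \operatorname{tr}(HQ)=-n^THy\}.$$

Write $n(a)=(Ja,0)$.

(i) *One step.* Let $n=n(u)$. Varying only the last input gives the admissible vector

$$\dot x=0,\qquad \dot g=n,\qquad \dot B=\frac{n\odot y}{y^Ts}-\frac{n^Ts}{(y^Ts)^2}\,yy^T.$$

The matrix is homogeneous of degree $-1$ in $a$. Hence its gradient part and its matrix part belong separately to $\mathcal R_1(X)$.

Thus $\mathcal R_1(X)$ contains $n\odot y-(n^THy)yy^T$ for every $y$ on the $H$-unit circle of $\mathcal Y$. The linear form $n^THy$ is nonzero on $\mathcal Y$. The third Fourier coefficients of this family therefore span the matrices $Q$ with range in $\mathcal Y$ and $\operatorname{tr}(HQ)=0$. It follows that $\mathcal B(X,n(u))\subset\mathcal R_1(X)$.

(ii) *Two steps.* Fix $a\ne0$, and take the predecessor corresponding to $Ra$ with $R\to\infty$. Then $B_-\to B$ and $u_-/R\to-a$.

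The space $\mathcal B(X_-,n(u_-))$ has dimension four, and multiplication by $s(a)$ maps it into a space of dimension three. So it contains a matrix of norm one that annihilates $s(a)$, and this matrix belongs to $\mathcal R_2(X)$. Passing to a limit gives a nonzero matrix

$$n(a)\odot y+Q\in\mathcal B(X,n(a))\cap\mathcal R_2(X)$$

that annihilates $s(a)$. Since $n(a)^Ts(a)=0$ and $n(a)\notin\mathcal Y$, we have $y^Ts(a)=0$ and $Qs(a)=0$. Moreover $y\ne0$, since otherwise $Q$ would have rank one and $\operatorname{tr}(HQ)=0$.

Choose a linear isomorphism $y^*:\mathbb R^2\to\mathcal Y$ with $y^*(a)^Ts(a)=0$ for all $a$. By (i), the class of $n(a)\odot y^*(b)+Q\in\mathcal B(X,n(a))$ modulo $\mathcal R_2(X)$ is a well-defined bilinear function of $(a,b)$. It vanishes when $a=b$ and when $a=u$, so it vanishes identically. Hence

$$\mathcal B(X,n)\subset\mathcal R_2(X)\qquad\text{for all states }X\text{ and all }n\in\mathcal U. \tag{3.5}$$

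(iii) *Three steps.* Take $B=I$, $u=(1,1)$, $\gamma=0$ and any $v$. Write $a^\pm=(a,\pm a)$. Let $a$ be a unit vector, let $b=Ja$, and use the predecessor corresponding to $Ra$, for which $s=Ra^+$. Put

$$t=\frac{u^Tb}{4R-3u^Ta},\qquad y'=b^+-ta^-,\qquad s'=y'+2ta^+ .$$

Formula (3.4) gives $B_-s'=y'$, so $y'\in\mathcal Y_-$. By (3.5), the matrix

$$(1+t^2)(b^++b^-)\odot y'-y'y'^T$$

belongs to $\mathcal R_2(X_-)$. It annihilates $s$, so it also belongs to $\mathcal R_3(X)$.

Let a symmetric bilinear form $\Lambda$ annihilate all matrices in $\mathcal R_3(X)$. If $u^Tb\ne0$, then $t$ takes infinitely many values. Comparing coefficients of $t$ gives

$$\Lambda(b^-,a^-)=\Lambda(b^+,a^-)=0,\qquad \Lambda(b^+,b^+)=\Lambda(a^-,a^-)=-2\Lambda(b^+,b^-).$$

By continuity these identities hold for every unit $a$. They force $\Lambda$ to be a multiple of $\operatorname{diag}(1,1,3,3)$.

Now take $a=(1,0)$ and $R=1$, which is allowed in (3.4). Then

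$$s=(1,0,1,0),\qquad y'=(-1,1,1,1),\qquad s'=(1,1,3,1).$$

The vector $y''=B_-(0,2,0,1)=(-1,2,0,2)$ also lies in $\mathcal Y_-$. With $n=(1,0,0,0)$, the matrix

$$(n+y'')\odot y'-\tfrac74\,y'y'^T$$

lies in $\mathcal B(X_-,n)$ and annihilates $s$. Its pairing with $\operatorname{diag}(1,1,3,3)$ is $16-14\ne0$. Therefore $\Lambda=0$, and $\mathcal R_3(X)$ contains every symmetric matrix.

Finally, $y''^Ts\ne0$. Thus the vectors $Qs$ with range $Q\subset\mathcal Y_-$ and $\operatorname{tr}(H_-Q)=0$ fill $\mathcal Y_-$, and the vectors $(n\odot y''+Q)s$ fill the quotient by $\mathcal Y_-$. The resulting displacements $\dot x=-H_-\dot B_-s$ span $\mathbb R^4$. Together with the gradient direction from (i), we have all $10+4+1$ dimensions. A basis comes from finitely many trajectories, so the equality persists near $X$. □

**Lemma 3.2.** *Suppose that $u\wedge e\ne0$ at $X$. If $\dot X$ extends to a silent variation along every four-step trajectory from $X$, then $\dot X\in\mathcal N(X)$.*

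*Proof.* Subtract a scaling variation so that $U_+=0$. Then $\dot e=-Uu$, and $\dot y$ does not depend on the input. With $h=(Hy)^u$, formula (2.4) gives

$$\mathbf n:=\tau^2u_{++}=\tau^2u-\kappa\tau h+\kappa(y^THy+\tau)e .$$

Silence implies $\mathbf n\wedge\dot{\mathbf n}=0$. This is a polynomial identity in $y^u$, so it also holds on the line $\tau=0$. There it reduces to

$$\dot\tau\,(e\wedge h)=(y^THy)(e\wedge\dot e).$$

On this line $e\wedge h$ is a nonconstant affine function. At its zero we get $e\wedge\dot e=0$, so $U=0$. Then $\dot\tau=0$ on the line. Since now $\dot s=(0,\dot s^v)$ and $\dot y=(\dot s^v,0)$, we have $\dot\tau=2e^T\dot s^v$. We have proved

$$\dot u=\dot u_+=0,\qquad \dot s^v\in\mathbb R\,Je. \tag{3.6}$$

The same argument applies at each of the next two states, provided $u\wedge e\ne0$ there.

Subtract a shear variation so that $\dot s=0$. Then $\dot y=0$, $\dot g_+=(\dot v,0)$ and $\dot B_+s=0$. By (3.6), write $\dot s_+=(0,\beta Je_+)$. Multiplying $B_+\dot s_++\dot B_+s_+=-\dot g_+$ by $s^T$ gives

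$$\beta\,e^TJe_+=-e^T\dot v .$$

A collinear first step shows that $e^T\dot v=0$. Consequently $\dot s_+=0$ whenever $e_+$ is parallel to neither $e$ nor $u_+$. Such inputs form a nonempty open set, by the parabola property.

Repeating the last argument at such a state $X_+$ gives $e_+^T\dot v=0$. Hence $\dot v=0$, $\dot g=0$ and $\dot B_+=\dot B$. Moreover $\dot Bs=\dot Bs_+=0$. By (2.4), $\dot BH$ annihilates $g$ and an open family of vectors $y=(y^u,e)$. These vectors span $\mathbb R^4$, so $\dot B=0$. □

Call a property of trajectories of a given length *generic* if it holds on an open dense set. All our quantities are rational functions of the initial state and inputs. A lower bound on the rank of such a matrix is therefore generic as soon as it holds once. Every trajectory extends backwards, and a dense set of them extends forwards. Generic properties may thus be imposed simultaneously on all subtrajectories.

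**Lemma 3.3.** *The following properties are generic.*

(a) *For one step, every vector in $V(X_1)$ is the last value of an admissible variation. The admissible variations with $\dot X_1=0$ form a line on which $o_0$ is not identically zero.*

(b) *For two steps, some admissible variation with $\dot X_0=0$ has $o_2\ne0$.*

(c) *For $K$ steps, the admissible variations with $\dot X_0=0$ reach all of $V(X_K)$. In particular, the map from the inputs to $X_K$ is a submersion.*

(d) *For $K-1$ steps, every silent variation lies in the spaces $\mathcal N(X_k)$.*

*Proof.* (a) By (3.4), a step is parametrized by $X_1$ and $u_0$, and $\omega_0=\omega_1+W(u_0-u_1)$ for a matrix $W$ depending only on $B_1$. Both assertions follow from (3.2) if $u_0^TWu_0\ne(m-1)\omega_0^Tu_0$. A translation of $v$ achieves this.

(b) Take $e_0$ parallel to $u_0$, a collinear first step, and $\dot\gamma_1=Ju_1$. Then $u_2$ is parallel to $e_0$, while $e_0\wedge\dot u_2\ne0$ by the parabola property.

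(c) Let $r_k$ be the largest dimension reached along a single $k$-step trajectory, and suppose that $r_k<15$. Choose a trajectory attaining $r_k$, satisfying (a) at each step, and starting in the open set of Lemma 3.1. Let $\mathcal R$ be the space reached.

Admissible continuation defines a linear map $V(X_0)\to V(X_k)/\mathcal R$, which is onto by (a). By Lemma 3.1, it is nonzero on a vector reached along some three-step trajectory ending at $X_0$. Concatenation gives $r_{k+3}>r_k$. Hence $r_{45}=15$. The variation $\dot\gamma_K=u_K$ supplies the sixteenth dimension for the submersion.

(d) At a single state, (3.3) defines a space of dimension 13. Take a $k$-step trajectory that minimizes the dimension of the silent variations, satisfies (a), and ends with $u\wedge e\ne0$. By (a), silent variations are determined by their last values. If their dimension exceeds two, Lemma 3.2 provides four further steps that reduce it. After 44 steps the minimum is two. □

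**Lemma 3.4.** *For a generic trajectory of $39K$ steps there are symmetric matrices $G_1,\ldots,G_{39K}$, with $G_ku_k=(m-1)\omega_k$, such that every variation starting in $V(X_0)$ and satisfying (3.1) ends in $\mathcal N(X_{39K})$.*

*Proof.* For any choice of these matrices, the spaces $\mathcal N$ are mapped onto one another. Since $\dim V/\mathcal N=13$, it suffices to send one prescribed vector into $\mathcal N$ in $3K$ steps and then repeat the construction.

Start with arbitrary allowed matrices. If $o_1=\cdots=o_K=0$, then Lemma 3.3(d) finishes the argument. Otherwise let $i\in\{1,\ldots,K\}$ be the first index with $o_i\ne0$.

Consider the admissible variations that agree with ours through index $i-1$ and vanish at index $3K$. They form a nonempty affine space, by (c), and all have the same $o_i$. We claim that $o_k$ is nonconstant on this space whenever $i<k<3K$.

If $k\le2K$, use (b) to change $o_k$ through the input at index $k-1$. Then use (c) on the last $K$ steps to return to zero. If $k>2K$, use (a) to choose $\dot X_k$ with $o_k\ne0$ and $\dot X_{k+1}=0$. By (c), this vector can be reached from zero during the preceding $K$ steps. This proves the claim.

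Finitely many proper affine subspaces cannot cover an affine space. Some variation therefore has $o_k\ne0$ for all $i\le k<3K$. It determines the required matrices through (3.1), and $G_{3K}$ is arbitrary. □

## 4. A Self-Similar Trajectory

We now construct a trajectory with $X_N=L_{1/2,0}X_0$ along which $F$ decreases sufficiently. By (2.1) and (2.3),

$$\frac{F_+-F-g^Ts}{\alpha}=E^0+E^1+E^2, \tag{4.1}$$

where

$$\begin{aligned}
E^0&=\theta u_+^Tw+(1-\theta)q,\\
E^1&=\theta(e^TMu_++u^TMe)+(1-\theta)(e^Tv-u_+^TMe),\\
E^2&=\theta u^TCu-(1-\theta)\alpha e^TCu .
\end{aligned}$$

Let $\epsilon\to0$ through powers of $c_1$. We use stepsizes $1$ and $\epsilon^2$, and take $P$ of order $1/\epsilon$. Call $(u,\xi,S,\epsilon P)$ the *normalized core*.

For a fixed input with $e^Tw>0$, the step (2.3) converges to the planar BFGS step

$$u_+=u+\alpha e,\qquad \xi_+=\xi+\alpha w,\qquad S_+=S-\frac{\xi\xi^T}{q}+\frac{ww^T}{e^Tw},\qquad \alpha\in\{1,0\}. \tag{4.2}$$

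The changes in $\epsilon P$ and $M$ tend to zero. For this planar system put

$$F^0=\theta u^T\xi,\qquad \Phi=(J\xi)^TS(J\xi).$$

When $\alpha=1$, we have $E^0=F^0_+-F^0+q$.

**Lemma 4.1.** *Let $F^0>0$. Suppose that $S^\sharp\succ0$ satisfies $\Phi^\sharp>\Phi$ and $q^\sharp\le F^0/2$, where $\sharp$ denotes quantities computed from $(u,\xi,S^\sharp)$. Then three steps (4.2) with $\alpha=0$ change $S$ into $S^\sharp$, and each satisfies*

$$E^0\le-\frac{F^0}{2\|e^\sharp\|}\,\|e\|. \tag{4.3}$$

*On compact sets of data, the inputs can be chosen continuously.*

*Proof.* Use orthonormal coordinates with $\xi$ on the positive first axis. Then $u$ has positive first coordinate, and $e$ is a positive multiple of $(-S_{22},S_{12})$. The input $w=Y(Y^Te)$ adds $Y_1Y_2$ to $S_{12}$ and $Y_2^2$ to $S_{22}$.

Put $h=\big((S^\sharp_{22}-S_{22})/2\big)^{1/2}$, and use successively

$$Y=(R,h),\qquad Y=\big(R-(S^\sharp_{12}-S_{12})/h,\,-h\big),$$

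where $S$ denotes the original matrix. These steps produce $S^\sharp_{12}$ and $S^\sharp_{22}$. As $R\to\infty$, in both steps $u^TY\to\infty$, while $Y^Te/\|e\|$ is negative and bounded away from zero. Since $q\le\|\xi\|\|e\|$, inequality (4.3) holds for large $R$.

Now $e=te^\sharp$ with $t>0$. The input $w=S^\sharp e=-t\xi$ changes only $S_{11}$, and the secant equation gives $S_+=S^\sharp$. For this step, $E^0=t\big(-F^0+(1-\theta)q^\sharp\big)\le-tF^0/2$. □

If $0<-\xi^Ta\le F^0/2$, there is a unique $S^\sharp\succ0$ with $e^\sharp=a$ and $\Phi^\sharp=\Phi+1$. We call the corresponding three steps *aiming at $a$*.

The next lemma supplies the only steps that change $\epsilon P$ or $M$ in the limit.

**Lemma 4.2.** *Suppose that the normalized core converges to a core with $F^0>0$. Take two collinear steps with $\alpha=\epsilon^2$. Let the first have parameter $\varphi$, and let the parameter of the second be the number $z$ given by (2.6) for the first.*

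(a) *Let $\varphi=\epsilon/(\beta q)$ with $\beta>0$. In the limit, $u,\xi,S,M$ are unchanged and $\epsilon P$ increases by $\beta ee^T$. Both steps have the same limits of $e/\|e\|$ and $q/\|e\|$, and both satisfy $E^0+E^2\le q+o(\|e\|)$.*

(b) *Let $\varphi=\sigma q/(u^TCu)$ with $0<\sigma<1$, and suppose that $q\le F^0/2$ in the limit. Then the limiting change in the normalized core is $O(\sigma)$, and the change in $M$ is*

$$-\sigma\frac{Cu\,\xi^T}{u^TCu}+o(1), \tag{4.4}$$

*of which only $o(1)$ occurs in the first step. For both steps, the upper limit of $(E^0+E^2)/\|e\|$ is at most $-F^0/(2\|e^{\rm in}\|)+O(\sigma)$, where $e^{\rm in}$ is the initial limit of $e$.*

*The estimates are uniform for limiting cores and $\beta$ in compact sets.*

*Proof.* We have $z\asymp1/\epsilon$ in (a), and $z\sim1/\varphi\asymp\epsilon$ in (b). In either case the first step has $\ell=1+O(\epsilon)$. It therefore multiplies $e$ and $q$ by $z(1+O(\epsilon))$.

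Use primes for the second step. Then $\chi_1'=O(\epsilon)$ and $\chi_2'=O(\epsilon z)$, so

$$zz'=1+\frac{\chi_1'^2+\chi_2'}{z}=1+O(\epsilon).$$

By (2.5), the pair restores $S$ in the limit. Both displacements of $u$ tend to zero.

In (a), $\chi_0'=O(\epsilon^2)$ and $\ell'\to1$. The first step adds $\beta ee^T/\epsilon$ to $P$, and all other changes in $P$ are $O(1)$. In both steps $\chi_1/\varphi$ is bounded, so $M$ changes by $O(\epsilon)$. The first input is $O(\epsilon)$, and the second is a negative multiple of $\xi$. This gives the bound on $E^0+E^2$.

In (b), $\chi_0'\to\sigma$ and $\ell'\to1+\sigma$. Apart from $O(1)$ terms, the change in $P$ is

$$-\frac{\sigma}{1+\sigma}\,\frac{uu^T}{u^TCu},$$

and it occurs in the second step. This multiplies $Cu$ by $1+\sigma$ to leading order, and (2.3) gives (4.4).

In the first step, $E^0/\|e\|\to-\infty$. In the second, $\chi_1'/z=O(\sigma)+o(1)$, so $w/\|e\|\to-(1+O(\sigma))\xi/\|e^{\rm in}\|$. Also $E^2/\|e\|=O(\sigma)+o(1)$. The last assertion follows. □

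**Theorem 4.1.** *Let $c_1\in(0,1)$ and $\bar\eta\in[0,1)$. There is a trajectory with stepsizes $c_1^{j_k}$, where the $j_k$ are nonnegative integers, such that $X_N=L_{1/2,0}X_0$ and:*

(i) *$j_k=0$ for $k<T$, and Lemma 3.4 applies to $X_K,\ldots,X_T$;*

(ii) *$0<F_{k+1}<F_k+g_k^Ts_k$ for $0\le k<N$;*

(iii) *$F_{N-1}<\frac54F_N$ and $\bar\eta^{\,j_{N-1}}<2^{-m}/8$;*

(iv) *the vectors $u_k+c_1^je_k$, for $0\le k<N$ and $0\le j\le j_k$, are pairwise linearly independent.*

*Proof.* The constants $\delta,\Sigma,r,\sigma,\zeta,\epsilon$ below are chosen in this order. The constant $\Sigma$ is large, and the others are small. Put $\mathbf i=(1,0)$ and

$$\mathsf c^*=\big(\mathbf i,\ \mathbf i,\ \Sigma I,\ \operatorname{diag}(3,2)\big).$$

The map $L=L_{1/2,0}$ multiplies the four components of a normalized core by $2^{-1},2^{1-m},2^{2-m},2^{m-2}$. It multiplies $M$ by $2^{2-m}$ and $v$ by $2^{1-m}$.

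*Part 1: a planar path.* Starting from $\mathsf c^*$, take $T$ unit steps (4.2), halving $\xi$ each time. Each step is $-\mathbf i/\Sigma$. We arrive at $u^0=(1-T/\Sigma,0)$ with $\xi^0=2^{-T}\mathbf i$.

Continue along the polygon

$$u^1=(1-\delta,1),\quad u^2=(-1,1),\quad u^3=(-2,0),\quad u^4=(\tfrac12,-\tfrac52),\quad u^5=(\tfrac12,0),$$

with edges $e^i=u^{i+1}-u^i$. For small $\delta$ and $T/\Sigma<\delta/2$, we have $u^i\wedge e^i>0$ and $e^i\wedge e^{i+1}>0$ wherever these are defined.

For $1\le i\le4$, let $\xi^i$ be the positive multiple of $-Je^i-\delta e^i$ with $(u^i)^T\xi^i=4^{-i}2^{-T}$. Let $\xi^5=2^{1-m}\mathbf i$. For small $\delta$ and large $\Sigma$, the five edges and the first $T$ steps all satisfy

$$0<-\xi^Te<F^0/4,\qquad 0<F^0_+<F^0/2,\qquad (\xi_+-\xi)^Te>0. \tag{4.5}$$

We can thus traverse each edge by aiming at it and taking a unit step. Every unit step has $E^0<-F^0/4$.

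For $i=1,2,3$, let $a_i$ be the unit vector orthogonal to $\xi^i$ that is close to $(1,0)$, $(-1,-1)/\sqrt2$ and $(-1,1)/\sqrt2$, respectively. On arrival at $u^i$, first aim at $b_i=a_i-\zeta\xi^i$ and insert the pair of Lemma 4.2(a), with a parameter $\beta_i$.

*Part 2: reaching a target.* Let $\mathsf c$ range over the closed ball of radius $r$ about $\mathsf c^*$. Replace $u^5,\xi^5$ by the first two components of $L\mathsf c$, keeping $\xi^4$ fixed. Choose the $\beta_i$ so that

$$\operatorname{diag}(3,2)+\sum_{i=1}^3\beta_ib_ib_i^T$$

is the last component of $L\mathsf c$. The $\beta_i$ are positive and continuous in $\mathsf c$ for small $\delta,r,\zeta$. Indeed, $\operatorname{diag}(3,2)$ is the sum of the three linearly independent matrices $aa^T$ with $a=(1,0),(1,1),(1,-1)$.

At $u^5$, use Lemma 4.1 to change $S$ into the third component of $L\mathsf c$. We check its hypotheses for $\mathsf c=\mathsf c^*$. In that case $J\xi^5$ is parallel to $e^4$, and $S-\xi\xi^T/q$ annihilates $e^4$ in the last unit step. Hence the value of $\Phi$ on arrival is independent of $\Sigma$. The target value of $\Phi$ is proportional to $\Sigma$, and the target value of $q$ to $1/\Sigma$. Both hypotheses hold strictly for large $\Sigma$.

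These inequalities and (4.5) persist for small $r$. The choice of $r$ is independent of $\zeta$, since each aiming operation increases $\Phi$ by exactly one.

Finish with the pair of Lemma 4.2(b). The total number of steps is

$$T+5(3+1)+3(3+2)+3+2=N.$$

By (4.3) and (4.5), all planar steps satisfy $E^0\le-c\|e\|$, with $c>0$ independent of $\mathsf c,\sigma,\zeta$.

*Part 3: closing the trajectory.* For each small $\epsilon$, perturb the initial state and the first $T$ inputs by amounts tending to zero in normalized coordinates. By Lemma 3.3(c), we can make the map from inputs to final state a submersion on each of the 40 consecutive blocks of $K$ steps. Shifts preserve this property, so we may take $M_0=0$ and $v_0=0$. Let $\mathsf c_0$ be the initial normalized core.

Follow these steps by the remaining 40 steps described above. Use the planar inputs outside the four pairs, and replace stepsize zero by $\epsilon^2$. Write the final normalized core as $L\Gamma_\epsilon(\mathsf c)$. The map $\Gamma_\epsilon$ is continuous, and uniformly on the ball,

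$$\Gamma_\epsilon(\mathsf c)=\mathsf c+O(\sigma)+o(1),\qquad \mathsf c_0=\mathsf c^*+o(1).$$

For small $\sigma$ and $\epsilon$, the map $\mathsf c\mapsto\mathsf c-\Gamma_\epsilon(\mathsf c)+\mathsf c_0$ sends the ball into itself. Brouwer's theorem gives a target with $\Gamma_\epsilon(\mathsf c)=\mathsf c_0$. The core now closes exactly.

Along this trajectory, $M_k=o(1)$ for $k<N$, all $v_k$ are $o(1)$, and $M_N$ is given by (4.4). Apply the shift determined by

$$M_N+\bar M=2^{2-m}\bar M,\qquad v_N-\bar Mu_N+\bar v=2^{1-m}(\bar v-\bar Mu_0).$$

Then $X_N=LX_0$. Put $\sigma_0=\sigma/(2^{m-2}-1)$ and $\pi_0=(\frac12-2^{1-m})/(1-2^{1-m})$. Formula (4.4) yields

$$\bar M=\sigma_0\big(\mathbf i\mathbf i^T+O(r)\big)+o(1),\qquad \bar v=\sigma_0\big(\pi_0\mathbf i+O(r)\big)+o(1). \tag{4.6}$$

*Part 4: sufficient decrease.* By (4.6), every step has $|E^1|\le(O(\sigma)+o(1))\|e\|$, with a constant independent of $\zeta$. For small $\sigma$ and $\epsilon$, the right side of (4.1) is therefore negative at the planar steps and at the final pair.

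It remains to treat the pairs at $u^1,u^2,u^3$. There (4.6) gives

$$E^1=\sigma_0\big[(1-\theta)\pi_0-(2-4\theta)\,\mathbf i^Tu^i\big]\,\mathbf i^Te+\big(O(r\sigma_0)+o(1)\big)\|e\|.$$

The bracket is close to $-3/2$, $5/2$ and $9/2$, respectively. Our choice of the signs of $a_i$ gives $E^1\le-\sigma_0\|e\|/4$. By Lemma 4.2(a),

$$E^0+E^2\le\big(\zeta\|\xi^i\|^2+o(1)\big)\|e\|.$$

Choosing $\zeta\|\xi^i\|^2<\sigma_0/8$ makes (4.1) negative here as well.

Since $2^{-m}F_0=F_N<F_0$, all $F_k$ are positive. This proves (ii). As $\epsilon\to0$, we have $j_{N-1}\to\infty$ and $F_{N-1}-F_N\to0$, while $F_0=\theta+O(\sigma)+o(1)$. This proves (iii). Now fix $\epsilon$.

*Part 5: general position.* Regard the trajectory as a cycle modulo $L$, and remove one of its 40 blocks. Any sufficiently small perturbation of the remaining trajectory can be closed again by adjusting the inputs of that block. This follows from the submersion property and the implicit function theorem.

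Removing the first block lets us make $X_K,\ldots,X_T$ generic, which gives (i).

For (iv), recall that changing $\gamma_k$ moves $e_k$ along a parabola without moving $u_k$ or earlier vectors. We can first arrange $u_k\wedge e_k\ne0$ for every $k$, which separates the vectors belonging to one step. For two vectors belonging to different steps, remove a block away from both steps. Then move the later vector off the line spanned by the earlier one.

There are finitely many requirements. Each is open and can be achieved by an arbitrarily small perturbation, so all can be imposed successively while preserving (i)–(iii). □

## 5. Convergence to a Saddle Point

The origin is the only stationary point of (1.3). The Hessian there has eigenvalues $1,1,-1,-1$.

**Theorem 5.1.** *Let $c_1\in(0,1)$, $\bar\eta\in[0,1)$ and $m=7360$. There are a nonempty open set $\mathcal P$ of homogeneous polynomials of degree $m$ on $\mathbb R^2$ and a constant $\bar c$ with the following property.*

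*Let $f\in C^m(\mathbb R^4)$ have Taylor polynomial $f_p$ of order $m$ at the origin, where $p\in\mathcal P$. Then there is a nonempty open set of pairs $(x_0,B_0)$ from which Algorithm 2.1, with any*

$$\eta\in[0,\bar\eta],\qquad \mu\in(0,1),\qquad c_2\ge\bar c,\qquad \Delta_0\ge1,$$

*converges R-linearly to the origin. Every accepted step satisfies*

$$y_k^Ts_k>0,\qquad f(x_{k+1})<f(x_k)+g_k^Ts_k, \tag{5.1}$$

*and $\|B_k\|\to\infty$. Armijo BFGS with factor $c_1$ and any $\mu\in(0,1)$ generates the same accepted steps.*

*Proof.* *Interpolation.* Take the trajectory of Theorem 4.1. Choose $G_k$ by Lemma 3.4 for $K<k\le T$. For the other indices $k<N$, choose any symmetric $G_k$ with $G_ku_k=(m-1)\omega_k$.

There is a homogeneous polynomial $p_0$ of degree $m$ such that

$$p_0(u_k)=\theta u_k^T\omega_k,\qquad \nabla p_0(u_k)=\omega_k,\qquad \nabla^2p_0(u_k)=G_k\qquad(0\le k<N). \tag{5.2}$$

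To see this, choose coordinates $(a,b)$ in which no $u_k$ has $a=0$, and write $p_0=a^mh(b/a)$. By (iv), the values and the first two derivatives in $b$ give $3N$ Hermite conditions on $h$ at distinct points. Euler's identities give the remaining derivatives.

Adding a multiple of $\prod_{k<N}(u_k\wedge u)^4$ preserves the degree and (5.2). By (iv), a sufficiently large multiple ensures that

$$f_{p_0}(x_k-c_1^jH_kg_k)>2F_0\qquad(0\le j<j_k). \tag{5.3}$$

The trajectory is now a BFGS trajectory of $f_{p_0}$, with function values $F_k$.

*The return map.* Let $\Psi$ act on pairs $(x,B)$ by taking $N$ BFGS steps on $f_{p_0}$ with the prescribed stepsizes and then applying $L_{1/2,0}^{-1}$. It is smooth near its fixed point $Y_0=(x_0,B_0)$. By Lemma 3.4, the range of $D\Psi(Y_0)$ is tangent to the group orbit of $Y_0$.

Consequently, if $\|Y-Y_0\|\le r$, a group element within $O(r)$ of the identity moves $\Psi(Y)$ to within $O(r^2)$ of $Y_0$. Fix a sufficiently small open ball $U$ about $Y_0$, and a compact ball $\Omega\subset\mathbb R^4$ containing all trial points in its interior.

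By continuity, the following statements hold for every start in $U$ and every $\tilde f$ sufficiently close to $f_{p_0}$ in $C^1(\Omega)$:

1. The prescribed steps satisfy (5.1) and (5.3) for $\tilde f$.
2. Their initial value is below $2F_0$, and their value at index $N-1$ lies in $(0,\frac54F_N)$.
3. The norms $\|s_k^u\|$ are bounded away from zero, and the full steps are bounded.
4. The final pair lies in $L_{\lambda',\nu'}U$, with $\lambda'\le2/3$, $(\lambda')^m\ge\frac34\,2^{-m}$ and $|\nu'|\le1$.

*Acceptance.* Suppose that the reference value at the start of a cycle is at most $2F_0$, and that each full step fits in the trust region. By (5.3), the stepsizes $c_1^j$ with $j<j_k$ are rejected. By (5.1), the stepsize $c_1^{j_k}$ is accepted, because the predicted reduction is at most $-g_k^Ts_k$. The Armijo test makes the same decisions.

Each rejection multiplies $D-f$ by $\eta$. By (iii), the reference value at the end of the cycle is at most

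$$\tfrac54F_N+2F_0\,\bar\eta^{\,j_{N-1}}<\tfrac32F_N\le2F_0(\lambda')^m. \tag{5.4}$$

Thus its initial bound is recovered after rescaling.

*Iteration of the cycle.* Let $\mathcal P$ be a small neighborhood of $p_0$. BFGS steps on $f$ from $L_{\lambda,\nu}Y$ are the images of steps with the same stepsizes, taken from $Y$ on

$$\tilde f=\lambda^{-m}f\circ L_{\lambda,\nu}.$$

For $|\nu|\le1$, we have $\|L_{\lambda,\nu}\|=O(\lambda)$. By (2.2) and Taylor's theorem, $\tilde f\to f_p$ in $C^1(\Omega)$ as $\lambda\to0$, uniformly in $\nu$. So statements 1–4 apply for all $\lambda\le\lambda_0$ and $|\nu|\le1$, for some $\lambda_0\le1/3$.

Start in the open set $L_{\lambda_0,0}U$. By statement 4 and (2.2), cycle $i$ of the prescribed steps begins in $L_{\lambda_i,\nu_i}U$, where

$$\lambda_i\le(2/3)^i\lambda_0,\qquad |\nu_i|\le\sum_{j<i}\lambda_j^{m-2}\le1 .$$

In that cycle, the full steps are $O(\lambda_i)$, and the prescribed steps have length at least a constant times $\lambda_i$. The ratio of a full step to the preceding prescribed step is therefore bounded by a constant $\bar c$. The very first full step has length at most one if $\lambda_0$ is small.

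Hence each full step fits in the trust region. By (5.4) and induction, the algorithm takes exactly the prescribed steps.

Throughout cycle $i$, the iterates are nonzero and of size $O(\lambda_i)$. The lower right block of $B_k$ has order $\lambda_i^{2-m}$. The remaining assertions follow. □

**Corollary 5.1.** *For every $c_1\in(0,1)$ there are a coercive polynomial on $\mathbb R^4$ and a nonempty open set of starting points from which Armijo BFGS, with factor $c_1$, $B_0=I$ and any $\mu\in(0,1)$, converges to a nondegenerate saddle point.*

*Proof.* Apply Theorem 5.1 to $f=f_p+\|x\|^{m+2}$, and choose a pair $(x_0,B_0)$ in the resulting open set. Armijo BFGS is invariant under linear changes of variables. The polynomial $z\mapsto f(B_0^{-1/2}z)$ therefore has the stated property near $B_0^{1/2}x_0$. □

## 6. Conclusions

Almost-everywhere avoidance of saddle points fails for Armijo BFGS even when the objective is a coercive polynomial and the saddle is nondegenerate. The failure is forced by finitely many derivatives at the saddle. Correcting or skipping updates with nonpositive curvature does not prevent it, since no such update occurs. Nor does the averaged acceptance test of [1], when the radius may expand sufficiently fast. There is no conflict with the theorems of [1], which assume bounded matrices.

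The result has three limitations. The construction uses steps of very small positive curvature, which a Wolfe search would not accept. The constant $\bar c$ is not estimated, so the value $c_2=1.25$ used in [1] is not covered. Finally, we give no lower bound on the size of the attracted set, and we do not show that the failure survives arbitrary perturbations of the low-order terms. The methods used here do not decide whether a generic polynomial can have an attracting saddle for BFGS.

## References

[1] J. Liu, C. Ma, A new nonmonotone trust region algorithm for solving unconstrained optimization problems, *J. Comput. Math.*, **32**:4 (2014), 476-490.

[2] M.J.D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, *SIAM-AMS Proc.*, **9** (1976), 53-72.

[3] R.H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.*, **26** (1989), 727-739.

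[4] H. Zhang, W.W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, *SIAM J. Optim.*, **14** (2004), 1043-1056.

[5] N.Z. Gu, J.T. Mo, Incorporating nonmonotone strategies into the trust region method for unconstrained optimization, *Comput. Math. Appl.*, **55** (2008), 2158-2172.

[6] J.D. Lee, M. Simchowitz, M.I. Jordan, B. Recht, Gradient descent converges to minimizers, arXiv:1602.04915.

[7] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, B. Recht, First-order methods almost always avoid saddle points, arXiv:1710.07406.

[8] A.-A. Muşat, N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too, arXiv:2507.13804.

[9] Y.H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.*, **13** (2002), 693-701.

[10] Y.H. Dai, A perfect example for the BFGS method, *Math. Program.*, **138** (2013), 501-530.

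[11] W.F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions, *Math. Program.*, **99** (2004), 49-61.

[12] W.F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, *Math. Program.*, **147** (2014), 253-276.

[13] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686.

[14] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, **16** (2005), 531-547.

[15] D. Aeyels, J.L. Willems, Pole assignment for linear time-invariant systems by periodic memoryless output feedback, *Automatica*, **28** (1992), 1159-1168.

[16] J. Franks, Necessary conditions for stability of diffeomorphisms, *Trans. Amer. Math. Soc.*, **158** (1971), 301-308.

[17] J.-M. Coron, Global asymptotic stabilization for controllable systems without drift, *Math. Control Signals Systems*, **5** (1992), 295-312.
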